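# Full-Spectrum Expressivity Revisited: Short and Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-spectrum graph neural networks (FSpecGNNs) filter node-pair signals by bivariate functions of the Laplacian eigenvalues. Wang, Bo, Li and Xia (2026) showed that these models are bounded by Local 2-GNN, and that under a nondegeneracy condition they are universal and attain the bound. We give a short, self-contained proof of this theorem from one row expansion and one univariate interpolation. The argument also corrects the round count. A filter of degree $K$ is bounded by $K$ refinement rounds for the combinatorial Laplacian, but the normalized Laplacian can require $K+1$. We then reprove the two accompanying theorems on heterophily by elementary matrix identities. The second is strengthened: every connected graph with at least two nodes has a partition into two classes for which the only block-diagonal classical spectral filters are scalar.

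## 1. Introduction

The expressivity of a spectral GNN is usually measured in two ways: by the signals it can produce, and by the Weisfeiler–Lehman (WL) test that bounds it. Wang and Zhang (2022) treated both questions for node signals. Wang, Bo, Li and Xia (2026), cited below as WBLX, introduced FSpecGNNs and treated both for node-pair signals. Their main result has three parts: an upper bound by Local 2-GNN (their Theorem 3.7), universality (Theorem 3.4), and a matching lower bound (Theorem 3.8).

Their proof converts colors into unrolling trees through a lemma of Morris et al. (2020), and then carries tree isomorphisms through an induction on monomials. The filter, however, only multiplies a matrix by the Laplacian on the left and on the right. *Can the theorem be read directly from these multiplications?*

**Our contributions.** We show that it can. Theorem 3.1 contains all three parts, and its proof uses no result from WBLX or from the WL literature.

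The proof is **short**. The upper bound follows from the formula for one entry of $LX$, with no trees or neighborhood bijections. For universality, a single real parameter both mixes the channels and merges the two frequency variables into one. The lower bound is universality applied to a target with distinct entries.

The statement is **sharp**. WBLX claim that $K$ rounds bound every filter of degree $K$, and their appendix argues this for the normalized Laplacian. Proposition 3.2 shows that this case is false for every $K\ge1$. We prove the claimed bound for the combinatorial Laplacian and the best possible bound, $K+1$, for the normalized one. This is the only place where a conclusion of theirs is weakened.

We further reprove their two theorems on heterophily, so that all five theorems in their main text are covered. Theorem 4.1 finds the optimal convolution from one normal equation and adds an explicit error bound. Theorem 4.2 shows that the graph-dependent threshold in their impossibility theorem can always be taken to be $1$.

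## 2. Preliminaries

**Notations.** Throughout, $G=(V,E)$ is a finite simple undirected graph on $n$ nodes with node labels $\ell$. Node $u$ has neighborhood $N(u)$ and degree $d_u$. With $A$ and $D$ the adjacency and degree matrices, $L$ is either the *combinatorial* Laplacian $D-A$ or the *normalized* Laplacian $I-D^{-1/2}AD^{-1/2}$. We take $D^{-1/2}$ to be zero at isolated nodes. Write $L=U\Lambda U^\top$ with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The letter $J$ denotes an all-ones matrix.

**Full-spectrum filters.** A node-pair signal is a matrix $X\in\mathbb R^{V\times V}$, with Fourier transform $\widehat X=U^\top XU$. For $g:\mathbb R^2\to\mathbb R$, the filtered signal $g[X]$ is defined by
$$
\widehat{g[X]}(i,j)=g(\lambda_i,\lambda_j)\,\widehat X(i,j). \tag{1}
$$
Since $U^\top L^aXL^bU=\Lambda^a\widehat X\Lambda^b$, a polynomial $p(s,t)=\sum\alpha_{ab}s^at^b$ acts by
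$$
p[X]=\sum_{a,b}\alpha_{ab}\,L^aXL^b. \tag{2}
$$
After vectorization this is the operator $p(L\otimes I,I\otimes L)$ of WBLX, up to the order of the two variables.

An *input* $H$ is a list of channels $H_1,\dots,H_m\in\mathbb R^{V\times V}$. For $w\in\mathbb R^m$, put $H_w=\sum_c w_cH_c$. Each output channel of a linear FSpecGNN has the form $g[H_w]$, where $w$ is a column of the weight matrix. It therefore suffices to treat one output channel.

**Local 2-GNN.** We use the refinement of Zhang et al. (2024). We omit its perfect hash, which does not affect the color classes.

**Definition 2.1.** Set $\chi^0(u,v)=(\ell(u),\ell(v),\mathbf 1_{u=v},\mathbf 1_{uv\in E})$ and
$$
\chi^{r+1}(u,v)=\Big(\chi^r(u,v),\ \{\!\!\{\chi^r(x,v):x\in N(u)\}\!\!\},\ \{\!\!\{\chi^r(u,x):x\in N(v)\}\!\!\}\Big).
$$
Two pairs have the same *stable color* if their colors agree in every round.

Let $\mathcal F_r$ be the vector space of signals $X$ such that
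$$
\chi^r(u,v)=\chi^r(u',v')\ \Longrightarrow\ X(u,v)=X(u',v').
$$
Each color records the previous one, so $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$. We call $H$ a *label input* if all its channels lie in $\mathcal F_0$. This covers every numerical encoding of $\chi^0$, including the one used by WBLX.

## 3. Expressivity of Full-Spectrum GNNs

### 3.1 The Main Theorem

Call $(L,H)$ *nondegenerate* if $\lambda_1,\dots,\lambda_n$ are distinct and, for each $(i,j)$, some channel satisfies $\widehat{H_c}(i,j)\ne0$. These are the hypotheses of WBLX. Put
$$
\delta=\begin{cases}0&\text{if $L$ is combinatorial, or if $\ell(u)$ determines $d_u$,}\\ 1&\text{otherwise.}\end{cases}
$$

**Theorem 3.1.**

**(a) Upper bound.** *If $H$ is a label input and $p$ has total degree at most $K$, then $p[H_w]\in\mathcal F_{K+\delta}$ for every $w$.*

**(b) Universality.** *If $(L,H)$ is nondegenerate, there is a vector $w$ such that every $Y\in\mathbb R^{V\times V}$ equals $q[H_w]$ for some bivariate polynomial $q$.*

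**(c) Lower bound.** *If $(L,H)$ is nondegenerate, there are $w$ and a polynomial $q$ such that any two pairs with the same value under $q[H_w]$ have the same stable color.*

Appendix B.1 contains the proof. Part (a) rests on the fact that each multiplication by $L$ costs one round. Part (b) uses only filters of the form $q(s,t)=h(s+zt)$. Thus univariate filters of a weighted Kronecker sum are already universal.

### 3.2 Necessity of the Extra Round

The normalized Laplacian reads the degrees of neighboring nodes, which the initial colors need not record. For this reason $\delta$ cannot be removed from part (a).

**Proposition 3.2.** *Let $K\ge1$, and let $G$ be the path on $0,1,\dots,2K+2$ with $\ell\equiv1$ and the normalized Laplacian. For $p(s,t)=(1-s)^K$, we have $p[J]\notin\mathcal F_K$.*

The computation is in Appendix B.2. Here $J$ is the input channel $(u,v)\mapsto\ell(u)$, so the proposition contradicts the normalized case of Theorem 3.7 of WBLX. Their induction matches Laplacian entries along two isomorphic unrolling trees. At the last level this requires degrees at the leaves, which the trees do not record. Their qualitative conclusion, that Local 2-GNN bounds FSpecGNN, remains true by Theorem 3.1(a).

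## 4. Application to Heterophilic Graph Learning

### 4.1 The Optimal Convolution

**Model Assumption.** We use the model of WBLX. Fix a partition $V=V_1\cup\dots\cup V_k$ with $n_a=|V_a|\ge1$, and let $y_u$ be the class of $u$. The class means $m_1,\dots,m_k$ are independent and uniform on the unit sphere of $\mathbb R^d$. Given the means, the feature vectors $x_u$ are independent. A feature vector in class $a$ has mean $m_a$, and its covariance has a prescribed trace $\tau_a>0$. The loss of a convolution $C\in\mathbb R^{V\times V}$ is
$$
\mathcal L(C)=\sum_{u\in V}\frac1{n_{y_u}}\,\mathbb E\Big[\big\|\textstyle\sum_vC_{uv}x_v-m_{y_u}\big\|^2\ \Big|\ m_1,\dots,m_k\Big].
$$
Define
$$
\Gamma_{uv}=\langle m_{y_u},m_{y_v}\rangle,\qquad T=\operatorname{diag}(\tau_{y_u})_{u\in V},\qquad C^\circ=\bigoplus_{a=1}^k\frac{J_{V_a}}{n_a+\tau_a},\qquad \tau_{\min}=\min_a\tau_a.
$$

**Theorem 4.1.** *The unique minimizer of $\mathcal L$ is $C^*=\Gamma(\Gamma+T)^{-1}$. It is constant on each block $V_a\times V_b$, and*
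$$
\mathbb E\,\|C^*-C^\circ\|_F^2\le\frac{n^2}{d\,\tau_{\min}^2}.
$$
*In particular, if $n_a\tau_a\ge\tau_0$ for all $a$ and a fixed $\tau_0>0$, then $C^*-C^\circ\to0$ in probability as $d\to\infty$.*

This contains Theorem 4.1 of WBLX and is proved in Appendix C.1. The original argument uses group averaging, a description of the commutant, Schur complements and concentration on the sphere. Minimizing one row at a time removes all four.

### 4.2 Necessity of Off-diagonal Components

A classical spectral filter is a matrix $g(L)=U\operatorname{diag}(g(\lambda_i))U^\top$ with $g$ univariate.

**Theorem 4.2.** *Let $G$ be connected and $2\le k\le n$. There is a partition of $V$ into $k$ nonempty classes such that every $g(L)$ whose inter-class entries all vanish is a scalar multiple of $I$.*

Appendix C.2 gives the proof. Theorem 4.2 of WBLX asserts this for $k$ above a graph-dependent threshold, which they observe is often $1$. They obtain it from rank formulas for stacked eigenvector matrices. Our proof uses no eigenvectors and gives the threshold $1$ for every connected graph.

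If $k<n$, the matrix $C^\circ$ of such a partition is block diagonal but not scalar. It therefore has positive distance from the closed subspace of classical filters. The choice of partition matters. On the complete bipartite graph $K_{b,b}$, with the two sides as classes and $\tau_1=\tau_2=\tau$, the matrix $C^\circ=A^2/(b(b+\tau))$ is a polynomial in $L$.

## 5. Related Works

The closest work is WBLX, to whom the models and the five original statements are due. Bivariate filters on product graphs appear earlier in Kurokawa et al. (2017).

Wang and Zhang (2022) proved the node-level versions of Theorem 3.1(a) and (b), with $K+1$ rounds, and combined them to show that nondegeneracy makes 1-WL separate nodes. Our part (b) keeps the plan that WBLX adapted from them: mix the channels, then interpolate. The saving there is modest, as one parameter replaces the hyperplane argument and the bivariate interpolation. Separating points by a generic linear form is a classical device, familiar from the primitive element theorem.

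Our part (a) belongs to the tradition of equitable partitions (Godsil and Royle, 2001) and of round-by-round WL bounds (Xu et al., 2019; Morris et al., 2019). Alzaga et al. (2008) bound entries of adjacency powers by 2-WL colors. Rattan and Seppelt (2023) use spaces of color-constant vectors that are invariant under graph matrices, for stable colorings with one individualized node. We apply this viewpoint to pair signals and keep track of the round. Geerts et al. (2021) showed that degree normalization can put a node-level network one step ahead of WL. Proposition 3.2 is the same phenomenon on pairs.

The formula in Theorem 4.1 is the standard Wiener or ridge-regression solution (Hoerl and Kennard, 1970). We know of no earlier statement of Lemma C.1, on which Theorem 4.2 rests.

## 6. Conclusion

The expressivity theorem for FSpecGNNs follows from two facts: multiplication by the Laplacian costs one refinement round, and a polynomial can take arbitrary values at distinct points. Arguing directly also gives the correct round count for the normalized Laplacian and removes the graph-dependent threshold from the heterophily analysis.

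## A. Arrangement of the Appendix

- Appendix B proves Theorem 3.1 and Proposition 3.2.
- Appendix C proves Theorems 4.1 and 4.2. It is independent of Appendix B.

## B. Proofs of the Expressivity Results

### B.1 Upper Bound, Universality and Lower Bound

**Lemma B.1.** *If $r\ge\delta$ and $X\in\mathcal F_r$, then $LX$ and $XL$ lie in $\mathcal F_{r+1}$.*

*Proof.* Expand
$$
(LX)(u,v)=L_{uu}X(u,v)+\sum_{x\in N(u)}L_{ux}X(x,v). \tag{3}
$$
The color $\chi^{r+1}(u,v)$ records $\chi^r(u,v)$, which determines $X(u,v)$. It also records the multiset $\{\!\!\{\chi^r(x,v):x\in N(u)\}\!\!\}$, whose size $d_u$ determines $L_{uu}$. Each member $\chi^r(x,v)$ determines $X(x,v)$, and together with $d_u$ it determines $L_{ux}$:

- For the combinatorial Laplacian, $L_{ux}=-1$.
- For the normalized Laplacian, $L_{ux}=-(d_ud_x)^{-1/2}$. If $r\ge1$, then $d_x$ is the size of the first multiset in $\chi^r(x,v)$. If $r=0$, then $\delta=0$, so $\ell(x)$ determines $d_x$.

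Hence (3) is a function of $\chi^{r+1}(u,v)$. Exchanging the two coordinates gives the claim for $XL$. ∎

*Proof of Theorem 3.1.*

**(a)** We have $H_w\in\mathcal F_0\subseteq\mathcal F_\delta$. Applying Lemma B.1 $a+b$ times gives $L^aH_wL^b\in\mathcal F_{a+b+\delta}$. By (2), $p[H_w]\in\mathcal F_{K+\delta}$.

**(b)** By nondegeneracy, the following are nonzero polynomials in $z$:
$$
\sum_{c=1}^m z^{c-1}\widehat{H_c}(i,j)\quad\text{for all }(i,j),\qquad
(\lambda_i-\lambda_{i'})+z(\lambda_j-\lambda_{j'})\quad\text{for }(i,j)\ne(i',j').
$$
Choose a real $z$ outside their finitely many roots, and set $w=(1,z,\dots,z^{m-1})$. Then $\widehat{H_w}$ has no zero entry, and the $n^2$ numbers $\lambda_i+z\lambda_j$ are distinct. Given $Y$, take a univariate interpolating polynomial $h$ with
$$
h(\lambda_i+z\lambda_j)=\widehat Y(i,j)\big/\widehat{H_w}(i,j)\qquad\text{for all }i,j.
$$
For $q(s,t)=h(s+zt)$, equation (1) gives $q[H_w]=Y$.

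**(c)** Apply (b) to a matrix $Y$ with $n^2$ distinct entries. Pairs with equal outputs are then the same pair, so they have the same stable color. ∎

*Remark B.2.* The appendix version of (c) in WBLX fixes $w$ in advance, with $\widehat{H_w}$ nowhere zero. This is our case $m=1$, with $H_w$ as the only channel. That version also says the output partition strictly refines the stable partition whenever the latter has a class of size at least two. This holds because our output is injective. For a label input the situation never arises, since (a) and the injective output force every stable class to be a singleton.

### B.2 A Counterexample on the Path

*Proof of Proposition 3.2.* Put $R=2K+2$.

**Equal colors.** We claim that for $u,v\in[r,R-r]$, the color $\chi^r(u,v)$ depends only on $u-v$. This is clear for $r=0$. If $u,v\in[r+1,R-r-1]$, their neighbors are $u\pm1$ and $v\pm1$, all in $[r,R-r]$. The claim for $r+1$ then follows from the claim for $r$ and Definition 2.1. In particular,
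$$
\chi^K(K,K)=\chi^K(K+1,K+1).
$$

**Different outputs.** By (2), $p[J]=(D^{-1/2}AD^{-1/2})^KJ$. Its $(u,v)$ entry is the total weight of the walks of length $K$ from $u$. The weight of a walk is the product of $(d_xd_y)^{-1/2}$ over its steps $xy$.

There are $2^K$ such walks from $K+1$. None reaches an endpoint of the path, so each has weight $2^{-K}$. There are also $2^K$ such walks from $K$. Exactly one reaches an endpoint, at its last step, and it has weight $\sqrt2\cdot2^{-K}$. Therefore
$$
p[J](K+1,K+1)=1,\qquad p[J](K,K)=1+(\sqrt2-1)2^{-K}.
$$
Thus $p[J]\notin\mathcal F_K$. ∎

## C. Proofs of the Heterophily Results

### C.1 The Optimal Convolution Row by Row

*Proof of Theorem 4.1.*

**The minimizer.** Let $c^\top$ be row $u$ of $C$, and let $e_u$ be the standard basis vector. Given the means, the vectors $x_v-m_{y_v}$ are independent and centered, with expected squared norms $\tau_{y_v}$. The conditional expectation in the $u$-th term of $\mathcal L$ is therefore
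$$
\Big\|\sum_vc_vm_{y_v}-m_{y_u}\Big\|^2+c^\top Tc=c^\top(\Gamma+T)c-2c^\top\Gamma e_u+1.
$$
Since $\Gamma$ is a Gram matrix, $\Gamma+T\succeq\tau_{\min}I\succ0$. So the unique minimizing $c$ solves $(\Gamma+T)c=\Gamma e_u$. Each term of $\mathcal L$ involves only its own row, so the unique minimizer satisfies
$$
C^*(\Gamma+T)=\Gamma. \tag{4}
$$
Rows of $\Gamma$ in the same class are equal, so the same holds for $C^*=\Gamma(\Gamma+T)^{-1}$. Columns of $\Gamma T^{-1}$ in the same class are equal, so the same holds for $C^*=(I-C^*)\Gamma T^{-1}$. Hence $C^*$ is constant on blocks.

**The error.** Let $\Gamma^\circ=\bigoplus_aJ_{V_a}$. From $J_{V_a}^2=n_aJ_{V_a}$ we get $C^\circ(\Gamma^\circ+T)=\Gamma^\circ$. Together with (4), this gives
$$
C^*-C^\circ=(I-C^\circ)(\Gamma-\Gamma^\circ)(\Gamma+T)^{-1}.
$$
Since $0\preceq C^\circ\preceq I$, it follows that $\|C^*-C^\circ\|_F\le\|\Gamma-\Gamma^\circ\|_F/\tau_{\min}$.

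Each entry of $\Gamma-\Gamma^\circ$ is either $0$ or $\langle m_a,m_b\rangle$ with $a\ne b$. Independence and $\mathbb E[m_am_a^\top]=I/d$ give $\mathbb E\langle m_a,m_b\rangle^2=1/d$. Summing over at most $n^2$ entries proves the bound.

Finally, $n_a\tau_a\ge\tau_0$ implies $\tau_{\min}\ge\tau_0/n$. The bound then tends to zero, and Markov's inequality gives convergence in probability. ∎

### C.2 Two Classes Suffice

For a vector space $\mathcal A$ of symmetric $V\times V$ matrices and a set $S\subseteq V$, write
$$
\mathcal A_S=\{C\in\mathcal A:\ C_{uv}=0\text{ whenever }u\in S,\ v\notin S\}.
$$
By symmetry, $\mathcal A_S=\mathcal A_{V\setminus S}$.

**Lemma C.1.** *Suppose the matrices in $\mathcal A$ commute with one another. If $S$ minimizes $\dim\mathcal A_S$ over all subsets of $V$, then every matrix in $\mathcal A_S$ is diagonal.*

*Proof.* Suppose $C\in\mathcal A_S$ has $C_{ji}\ne0$ with $i\ne j$. Then $i$ and $j$ lie on the same side of the partition. Replacing $S$ by its complement if needed, assume $i,j\in S$. Put $S'=S\setminus\{i\}$.

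Take $B\in\mathcal A_{S'}$ and $v\notin S$, and compare the $(j,v)$ entries of $CB$ and $BC$.

- A nonzero term $C_{jx}B_{xv}$ needs $x\in S$ and $x\notin S'$, so $x=i$. Hence $(CB)_{jv}=C_{ji}B_{iv}$.
- A nonzero term $B_{jx}C_{xv}$ needs $x\in S'$ and $x\notin S$, which is impossible. Hence $(BC)_{jv}=0$.

Commutativity gives $B_{iv}=0$ for all $v\notin S$. The rows of $B$ indexed by $S'$ already vanish outside $S$, so $B\in\mathcal A_S$.

Thus $\mathcal A_{S'}\subseteq\mathcal A_S$. The inclusion is strict, since $j\in S'$, $i\notin S'$ and $C_{ji}\ne0$ exclude $C$ from $\mathcal A_{S'}$. This contradicts minimality. ∎

*Proof of Theorem 4.2.* The matrices $g(L)$ form a vector space $\mathcal A$ of commuting symmetric matrices. Choose $S$ as in Lemma C.1. Since $G$ has an edge, $L\in\mathcal A$ is not diagonal, so $S$ is neither $\varnothing$ nor $V$. Refine $\{S,V\setminus S\}$ arbitrarily into $k$ nonempty classes.

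If the inter-class entries of $C=g(L)$ vanish, then $C\in\mathcal A_S$, so $C$ is diagonal. Now $CL=LC$ reads $(C_{uu}-C_{vv})L_{uv}=0$. Hence $C_{uu}=C_{vv}$ along every edge, and connectivity makes $C$ a scalar multiple of $I$. ∎
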